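# A Fourth-Root Regret Bound for Decentralized Control of Independent Tabular MDPs under a Joint KL Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Markov decision processes with additive rewards can be controlled separately. This fails once we ask for robustness to a Kullback–Leibler (KL) perturbation of their joint law, because the systems then share an adversary. We determine how much is lost by controlling them separately anyway.

Consider $d$ copies of a discounted tabular model with bounded rewards, a known initial state, and a joint per-step radius $1\le\delta\le c_0d$, where $c_0$ is a small absolute constant. Suppose that no system observes another. Up to factors depending on the size and discount of the local model, the worst-case total regret of the best policy is $\sqrt{\delta d}$ with stationary rules, $\delta$ with a shared clock, and
$$\sqrt{d/\delta}\,\log\big(1+\delta/\sqrt d\big)$$
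with a shared clock and public coin tosses. The last rate is not monotone in the radius. It peaks at order $d^{1/4}$ and is of order $\log d$ when $\delta$ is proportional to $d$. We also give a bound for systems that are all different, a finite-sample guarantee when nonzero probabilities are bounded below, and the sharp rate for systems that must take a common action.

## 1 Introduction

Distributionally robust reinforcement learning (RL) seeks policies that remain effective when the deployment environment differs from the one that produced the data. Building on robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), Zhou et al. (2021) formulated the offline tabular problem with KL balls around both rewards and transitions, and proved a finite-sample regret bound. The sample complexity has since been sharpened considerably (Shi and Chi, 2022; Wang et al., 2024; Wang et al., 2026).

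These guarantees scale with the number of states, and large state spaces are often products of small ones. The last experiment of Zhou et al. is an example. It treats a basket of options on up to four stocks, with more than $10^{17}$ joint states. The KL divergence of its test environment grows roughly in proportion to the number of stocks.

The options in that basket share an exercise date. Suppose we remove even this link, so that the systems have independent dynamics, separate actions and additive rewards. The standard problem then splits exactly. The robust problem does not: a system taking a risk alone faces the adversary's whole budget, whereas systems taking risks together dilute it. *How much is it worth for independent systems to observe one another, when all they share is a KL ball?*

Earlier work comes close to this question from several directions. Qu et al. (2026) show by example that robustifying agents individually can disagree with robustifying the team, and give sufficient conditions for a robust value factorization. Schnitzer et al. (2025) give each factor its own uncertainty set, so no budget is shared. Selk and Yüksel (2024) bound the performance of coupled systems through risk-sensitive control of decoupled ones. Laurière et al. (2025) prove a mean-field limit under uncertain common noise.

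The closest quantitative results concern weakly coupled programs (Adelman and Mersereau, 2008; Brown and Zhang, 2023) and zero-sum games between large teams (Guan et al., 2023). Their models differ from ours. The general guarantee there is a total gap of order $\sqrt d$, attained by policies that observe the population, and faster rates typically need nondegeneracy. We show that for a joint KL ball the gap is much smaller, without either requirement.

### 1.1 Our Contributions

First, we prove matching upper and lower bounds for three kinds of decentralization (Theorems 1 and 2). For fixed local size and discount, a known initial state, and $1\le\delta\le c_0d$, the worst-case total regret has the following order.

| Policy class | General $\delta$ | $\delta=1$ | $\delta=\sqrt d$ | $\delta=c_0d$ |
|---|---|---|---|---|
| Stationary | $\sqrt{\delta d}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |
| Clock | $\delta$ | $1$ | $d^{1/2}$ | $d$ |
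| Coin | $\sqrt{d/\delta}\log(1+\delta/\sqrt d)$ | $1$ | $d^{1/4}$ | $\log d$ |

Two effects compete in the last row. Observing the population's fluctuations is worth at most order $\sqrt\delta$. But the adversary can correlate the systems so as to shrink these fluctuations by a factor $\eta$. This takes order $\log(1/\eta)$ of its budget, and a unit of budget is worth at most order $\sqrt{d/\delta}$. The effects balance at $\delta=\sqrt d$.

Second, we give three extensions.

- A shared clock achieves regret $O((1+\delta)\log^2(2d))$ even if all the systems are different. The constant depends only on the discount (Theorem 1(b)).
- When nonzero probabilities are bounded below, coin policies can be learned from local offline data, with a statistical error per system that does not depend on $d$ (Theorem 3).
- When copies of a fixed model must take a common action, as in a basket, ignoring their evolution entirely costs $O(\log d)$ if $\delta$ is proportional to $d$ (Theorem 4).

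## 2 A Distributionally Robust Formulation for Independent Systems

### 2.1 Standard Control of Independent Systems

A local model has a state space $\mathcal X$, an action space $\mathcal A$, transitions $p_{x,a}$, reward laws $\nu_{x,a}$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We assume the following throughout.

**Assumption 1.** The sizes $S=|\mathcal X|$ and $A=|\mathcal A|$ are finite, and rewards lie in $[0,1]$.

The joint model has states $s\in\mathcal X^d$, actions $a\in\mathcal A^d$ and transitions $P_{s,a}=\bigotimes_i p_{s_i,a_i}$. Its reward is the sum of independent local rewards. Systems of different kinds are covered by taking $\mathcal X$ to be a disjoint union.

Write $m(s)_x=|\{i:s_i=x\}|$ for the count vector. Without robustness, the optimal value is $\sum_i u(s_i)$, where $u$ is the optimal local value.

### 2.2 Distributionally Robust Decentralized Control

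We use the uncertainty sets of Zhou et al. (2021) on the joint model. At each time $t\ge0$, an adversary sees the past and the current action. It then replaces the joint transition law and the law of the total reward, each by a law $Q$ with $D_{\rm KL}(Q\|\text{nominal})\le\delta$.

Let $V^\pi(s)$ be the infimum over adversaries of $\mathbb E\sum_{t\ge0}\gamma^tr_t$, and let $V^*(s)=\sup_\pi V^\pi(s)$ over all policies. Then $V^*$ is the fixed point of the robust Bellman operator, which is a $\gamma$-contraction (Iyengar, 2005).

**Definition 1.** A planner who knows the initial joint state assigns a rule to each system. The resulting policy is

- *stationary* if system $i$ independently draws each action from a fixed law $\pi_i(\cdot\mid s_{i,t})$;
- a *clock policy* if its action depends only on $t$, its own states so far, and private randomness;
- a *coin policy* if its action may also depend on public signals $\omega_0,\dots,\omega_t$.

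The signals are independent uniform variables that the adversary cannot perturb. Everyone, including the adversary, learns $\omega_t$ at the start of time $t$.

**Definition 2.** The *decentralization regret* of a class is $\inf_\pi\{V^*(s)-V^\pi(s)\}$ over that class. We denote the three regrets by $R_{\rm stat}(s)$, $R_{\rm clock}(s)$ and $R_{\rm coin}(s)$.

**Remark 1.** The adversaries used against decentralized policies in our lower bounds choose one law for each joint state-action pair. The results therefore also hold for the time-invariant adversary of Zhou et al.

We address two questions.

**Q1.** How do these regrets depend on $d$ and $\delta$?

**Q2.** Can a good decentralized policy be learned without sampling the joint state space?

## 3 Decentralized Policy Learning in Distributionally Robust RL

### 3.1 Strong Duality

For bounded $Y$ and $\lambda>0$, let $\mathcal E^P_\lambda(Y)=-\lambda\log\mathbb E_Pe^{-Y/\lambda}$.

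**Lemma 1** (Gibbs variational formula; Hu and Hong, 2013, Theorem 1). For $\delta>0$,
$$\mathcal E_\lambda^P(Y)=\min_Q\{\mathbb E_QY+\lambda D_{\rm KL}(Q\|P)\},\qquad
\inf_{D_{\rm KL}(Q\|P)\le\delta}\mathbb E_QY=\sup_{\lambda>0}\{\mathcal E^P_\lambda(Y)-\lambda\delta\}.$$

The quantity $\mathcal E_\lambda(Y)$ is additive over independent summands and nondecreasing in both $Y$ and $\lambda$. If $Y\in[0,h]$, Hoeffding's lemma and Jensen's inequality give
$$\mathbb EY-\frac{h^2}{8\lambda}\le\mathcal E_\lambda(Y)\le\mathbb EY.\tag{1}$$

### 3.2 Decentralized Distributionally Robust Value Iteration

A *certificate* is a pair $f=(v,c)\in\mathbb R^{\mathcal X}\times\mathbb R$, viewed as the function $f(m)=\langle m,v\rangle-c$. Its *backup* with parameters $\alpha,\beta>0$ is
$$v^+(x)=\max_{a\in\mathcal A}\big\{\mathcal E_\alpha^{\nu_{x,a}}(r)+\gamma\,\mathcal E^{p_{x,a}}_\beta(v)\big\},\qquad c^+=\gamma c+\delta(\alpha+\gamma\beta).\tag{2}$$

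> **Algorithm 1.**
>
> **Input:** local model, radius $\delta$, depth $k$, initial state $s$.
>
> 1. Set $\mathcal D_0=\mathcal C_0=\{(0,0)\}$.
> 2. For $j<k$, let $\mathcal D_{j+1}$ be the set of all backups of $\mathcal D_j$. Let $\mathcal C_{j+1}$ be the convex hull of all backups of $\mathcal C_j$.
> 3. Choose $f\in\mathcal C_k$ nearly maximizing $f(m(s))$. Use $\mathcal D_k$ if there is no coin.
>
> **Execution:** The current certificate is a finite mixture of backups. Select one by a public toss. Each system plays the maximizing action in (2), and the certificate that was backed up becomes current. After $k$ steps, use any stationary rule.

The link between KL robustness and risk-sensitive backups is classical (see Osogami, 2012). Propagating affine functions follows Smallwood and Sondik (1973), and splitting them at random is in the spirit of Aumann and Maschler (1995). Our contribution is the error analysis, and we make no claim about running time.

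**Proposition 1.** The policy of any $f\in\mathcal C_k$ is a coin policy with $V^\pi(s)\ge f(m(s))$ for every $s$. For $f\in\mathcal D_k$ it is a clock policy. The same holds if prescribed local actions replace the maximizers in (2).

*Proof.* The case $k=0$ holds because rewards are nonnegative. Consider a backup of $(v,c)$. By Lemma 1 and additivity, the expected first reward is at least $\sum_i\mathcal E_\alpha^{\nu_{s_i,a_i}}(r)-\alpha\delta$ against every adversary. Likewise, by induction, the expected continuation value is at least $\sum_i\mathcal E_\beta^{p_{s_i,a_i}}(v)-\beta\delta-c$. Together these give (2). For a mixture, average over the toss. ∎

### 3.3 Theoretical Guarantee

Let $\bar\delta=\min\{\delta,d\}$ and
$$\Gamma=7S^2AH^2\sqrt{d/\bar\delta}\;\log\big(1+\bar\delta\sqrt{H/d}\big).$$
The first two theorems answer Q1.

**Theorem 1.** Under Assumption 1, the following hold for every $d\ge1$, $\delta>0$ and initial state $s$.

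(a) $R_{\rm stat}(s)\le\sqrt{H^3\delta d/2}$.

(b) For an absolute constant $C$,
$$R_{\rm clock}(s)\le\min\big\{3SH^{5/2}(\sqrt\delta+\delta),\;\;CH^3(1+\delta)\log^2(2dH)\big\}.$$

(c) $R_{\rm coin}(s)\le\Gamma\le7S^2AH^{9/4}d^{1/4}$.

The second bound in (b) involves neither $S$ nor $A$. It therefore applies to any $d$ finite MDPs with a common discount and rewards in $[0,1]$.

**Theorem 2.** There are absolute constants $c_0,c_1>0$ and one local model, with $18$ states, two actions and $\gamma=1/2$, such that whenever $1\le\delta\le c_0d$,
$$\max_sR_{\rm stat}(s)\ge c_1\sqrt{\delta d},\qquad \max_sR_{\rm clock}(s)\ge c_1\delta,\qquad \max_sR_{\rm coin}(s)\ge c_1\sqrt{\frac d\delta}\log\Big(1+\frac{\delta}{\sqrt d}\Big).$$

For Q2 we use the minimum-probability condition of Wang et al. (2024), in place of the reward density assumed by Zhou et al.

**Assumption 2.** Every $p_{x,a}$ and $\nu_{x,a}$ is finitely supported, with all nonzero probabilities at least $p_\wedge$. The data contain $n$ independent reward and transition samples for each local pair $(x,a)$.

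**Theorem 3.** Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and suppose that
$$\xi:=\sqrt{\frac{3\log(4SA/(p_\wedge\varepsilon))}{np_\wedge}}\le\frac12 .$$
Run Algorithm 1 on the empirical local model, with $\gamma^kH\le1/n$ and tolerance $d/n$ in step 3. With probability at least $1-\varepsilon$, its coin policy $\hat\pi$ satisfies
$$V^*(s)-V^{\hat\pi}(s)\le\Gamma+10\,dH^2\xi.$$

All remaining proofs are in the supplementary materials.

## 4 Examples

### 4.1 Timing a Risk

We describe the model of Theorem 2. A *risk of size $b$* pays $(1\pm b)/2$ with equal probabilities. Unless the table says otherwise, a state pays $1/2$ and moves to the absorbing state `end` under both actions. All random moves are fair.

| State | Behavior |
|---|---|
| `ballast` | moves to `up` or `down`, which pay $1$ and $0$ |
| `walk` | moves to `left` or `right` |
| `left`, `right` | move to `early` and `wait`, respectively |
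| `idle` | moves to `choose` |
| `choose` | action 1 moves to `early`; action 2 moves to `wait` |
| `wait` | moves to `late` |
| `early`, `late` | risks of size $\gamma$ and $1$, respectively |
| `start` | moves to `gate` or `delay`; `delay` moves to `gate` |
| `gate` | action 1 is a risk of size $1$; action 2 moves to `late` |
| `toss` | moves to `heads` or `tails` |
| `heads`, `tails` | action 1 pays $1$ and $0$, respectively; action 2 pays $0$ and $1$ |

The damage the adversary can do to a group of simultaneous risks is concave in the size of the group. Systems at `choose` would therefore like to join the majority of the walkers, whom they cannot see. The adversary can make this information nearly worthless by forcing the walkers into a near tie. To do so it must divert budget from the ballast.

### 4.2 Baskets of American Options

Now require all systems to take the same action, and define $V^*$ accordingly. Call a policy *blind* if its random action sequence depends on the states only through the initial one. Let $R_{\rm blind}$ be the regret of this class. For a basket with a common stopping time, a blind policy draws an exercise date in advance and keeps it secret.

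**Theorem 4.** Under Assumption 1 and the common-action constraint, for all $d$, $\delta$ and $s$,
$$R_{\rm blind}(s)\le7S^2AH^2\sqrt{d/\bar\delta}\,\log\big(1+\sqrt{\bar\delta}\big).$$
In the model of Section 4.1, $\max_sR_{\rm blind}(s)\ge c_1\sqrt{d/\delta}\log(1+\sqrt\delta)$ for $1\le\delta\le c_0d$.

Consider a discounted basket with finitely many stock types, a fixed finite price and time grid, and $\delta$ proportional to $d$. By Theorem 4, watching the prices is worth only $O((\log d)/d)$ per option. This is a statement about large baskets; the constants make it uninformative for four stocks.

## 5 Conclusion

We determined the worst-case dependence on $d$ and $\delta$ of the cost of decentralization under a joint KL ball, for fixed local size and discount and $1\le\delta\le c_0d$. With a public coin this cost is $O(d^{1/4})$ at every radius, and the exponent cannot be improved. We did not optimize the dependence on $S$, $A$ and $H$. Whether the coin rate survives when all $d$ systems are different remains open.

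# Supplementary Materials

## 6 Technical Lemmas

Let $\mathcal F_k$ denote either $\mathcal C_k$ or $\mathcal D_k$, and put $W_k=\sup_{f\in\mathcal F_k}f$ on $\mathbb R_+^{\mathcal X}$. Let $u_k$ be the optimal nominal $k$-step local value. By (1) and induction, every $f=(v,c)\in\mathcal F_k$ has $0\le v\le u_k\le H$ and $c\ge0$. Write
$$g_f=u_k-v\in[0,H]^{\mathcal X},\qquad K=\sqrt{\delta H^3/2}.$$

For a joint pair $(s,a)$, which we suppress in the notation, define
$$\rho(W)=\inf_{D_{\rm KL}(Q\|P_{s,a})\le\delta}\mathbb E_QW(m(s')).$$
Group the systems by their local pair $z=(s_i,a_i)$, and let $N_z$ be the sizes of the nonempty groups. Define the compact convex set
$$\mathcal N=\Big\{\sum_zN_zq_z:\ \sum_zN_zD_{\rm KL}(q_z\|p_z)\le\delta\Big\}.$$

Every point of $\mathcal N$ is the mean count of a product law in the ball. Conversely, the mean count of every $Q$ in the ball lies in $\mathcal N$. Indeed, divergence from a product law is at least the sum of the marginal divergences, and averaging marginals within a group can only decrease that sum. Hence
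$$\rho(f)=\min_{\mathcal N}f\quad\text{for every affine }f.\tag{3}$$

**Lemma 2.** Suppose that $e\ge0$ and that $\rho(W_j)\le\sup_{f\in\mathcal F_j}\rho(f)+e$ for all $j<k$ and all $(s,a)$. Then
$$V^*(s)\le W_k(m(s))+He+\gamma^kdH.$$

*Proof.* Let $V_j$ be the robust value iterates started from zero, and let $\underline r(s,a)$ be the worst-case expected reward. For $f\in\mathcal F_j$, Lemma 1 and additivity show that $\max_a\{\underline r(s,a)+\gamma\rho(f)\}$ is the supremum of the backups of $f$ at $m(s)$. It is therefore at most $W_{j+1}(m(s))$.

Since $\gamma(e+He)\le He$, induction gives $V_j(s)\le W_j(m(s))+He$. Finally, $V^*\le V_k+\gamma^kdH$. ∎

**Lemma 3.** For $f=(v,c)\in\mathcal F_k$ and $y>0$, there is $f'=(v',c')\in\mathcal F_k$ with
$$g_{f'}\le\min\{g_f,y\},\qquad c'\le c+K^2/(4y).$$

*Proof.* Let $\lambda=H^2/(8y)$, and let $w_k$ be the vector obtained from zero by $k$ backups with parameters $(\lambda/H,\lambda)$.

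Define random variables $Z_k(x)\in[0,H]$ recursively, with $Z_0=0$. Take a nominally optimal first action $a$ for the $k$-step problem at $x$. With probability $1-\gamma$, let $Z_k(x)=Hr$ with $r\sim\nu_{x,a}$. Otherwise let $Z_k(x)=Z_{k-1}(x')$ with $x'\sim p_{x,a}$. Then $\mathbb EZ_k(x)=u_k(x)$.

We have $\mathcal E_{\lambda/H}(r)=(1-\gamma)\mathcal E_\lambda(Hr)$. Induction, convexity of $-\log$, and (1) give
$$w_k(x)\ge(1-\gamma)\mathcal E_\lambda(Hr)+\gamma\,\mathcal E_\lambda(Z_{k-1}(x'))\ge\mathcal E_\lambda(Z_k(x))\ge u_k(x)-y.$$

Now add $(\lambda/H,\lambda)$ to the parameters of every backup used to build $f$, keeping the mixture weights. By monotonicity and induction, the new vector dominates both $v$ and $w_k$. The cost increases by at most $\delta\lambda H=K^2/(4y)$. ∎

**Lemma 4.** Let $\Pi(m)=\langle m,u_k\rangle-W_k(m)$. For all $m,\bar m\in\mathbb R_+^{\mathcal X}$,
$$\Pi(\bar m)-\Pi(m)\le K\sum_{x:\bar m_x>0}\frac{(\bar m_x-m_x)_+}{\sqrt{\bar m_x}}.\tag{4}$$
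If $M$ is the count vector of independent $\mathcal X$-valued variables, then $\mathbb EW_k(M)-W_k(\mathbb EM)\le KS/2$.

*Proof.* The function $\Pi(m)=\inf_f\{\langle m,g_f\rangle+c\}$ is concave and nondecreasing. Lemma 3 with $y=K/(2\sqrt b)$ shows that adding mass $b$ to one coordinate increases $\Pi$ by at most $K\sqrt b$. By concavity, lowering a coordinate from $b$ to $b'\ge0$ decreases $\Pi$ by at most $K(b-b')/\sqrt b$.

Lower the coordinates of $\bar m$ one at a time to $\min\{m,\bar m\}$ and use monotonicity. This proves (4). For the last claim, take $\bar m=\mathbb EM$. Since $\operatorname{Var}M_x\le\bar m_x$, we have $\mathbb E(\bar m_x-M_x)_+\le\sqrt{\bar m_x}/2$. ∎

The method of types shows that fixing an empirical distribution near its mean costs $O(S\log N)$ in divergence (Csiszár, 1998). The next lemma shrinks the fluctuations only partly. It preserves the marginals, and its cost does not depend on $N$.

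**Lemma 5.** Let $M\sim\mathrm{Multinomial}(N,q)$ and $\eta\in(0,1]$. There is a random $X'\in\mathcal X^N$, defined jointly with $M$, whose coordinates all have law $q$ and whose count vector $M'$ satisfies
$$\|M'-(1-\eta)Nq-\eta M\|_\infty<1,\qquad D_{\rm KL}(\mathrm{law}(X')\|q^{\otimes N})\le S\log(3/\eta).$$

*Proof.* Discard the states with $q_x=0$ and order the rest. Put $Z=(1-\eta)Nq+\eta M$. Round it by systematic sampling (Madow, 1949): for an independent uniform $U\in[0,1)$, let
$$M'_x=\Big\lfloor U+\sum_{x'\le x}Z_{x'}\Big\rfloor-\Big\lfloor U+\sum_{x'<x}Z_{x'}\Big\rfloor.$$
Then $M'_x\in\{\lfloor Z_x\rfloor,\lceil Z_x\rceil\}$, $\mathbb E[M'\mid M]=Z$ and $\sum_xM'_x=N$. Let $X'$ be a uniformly random arrangement with counts $M'$. Each coordinate has law $\mathbb EM'/N=q$.

Both laws of sequences are uniform given the counts. Their divergence is therefore $\mathbb E\Lambda(M')-\mathsf h(M')$, where $\mathsf h$ is Shannon entropy and
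$$\Lambda(m)=-\log N!+\sum_x(\log m_x!-m_x\log q_x).$$
Extend each summand to real arguments by linear interpolation, which makes $\Lambda$ convex. Unbiased rounding preserves the expectation of each summand, so
$$\mathbb E\Lambda(M')=\mathbb E\Lambda(Z)\le(1-\eta)\Lambda(\mathbb EM)+\eta\,\mathbb E\Lambda(M)\le\mathbb E\Lambda(M)=\mathsf h(M).$$
The divergence is thus at most $\mathsf h(M)-\mathsf h(M')\le\mathsf h(M\mid M')$. Given $M'$, each $M_x$ lies in an interval of length $2/\eta$, so it takes at most $3/\eta$ values. ∎

**Lemma 6.** Let $\mathcal F\subset[0,H]^{\mathcal X}\times\mathbb R_+$ be a nonempty convex set of certificates, and let $W=\sup_{f\in\mathcal F}f$. Suppose that $\mathbb EW(M)-W(\mathbb EM)\le J$ for every count vector $M$ of $d$ independent variables. With $B=HS^2A\sqrt{d/\bar\delta}$,
$$\rho(W)\le\sup_{f\in\mathcal F}\rho(f)+7B\log(1+J/B).$$
The choice $J=H\sqrt{Sd}$ is always valid.

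*Proof.* The function $W$ is convex and $H$-Lipschitz in $\ell_1$. Also $\mathbb E\|M-\mathbb EM\|_1\le\sum_x\sqrt{\mathbb EM_x}\le\sqrt{Sd}$, which proves the last claim.

The pairing $f(m)$ is affine in each argument, $\mathcal F$ is convex, and $\mathcal N$ is compact and convex. The minimax theorem and (3) give $\min_{\mathcal N}W=\sup_f\rho(f)$. Let $m^\circ=\sum_zN_zq_z$ attain this minimum, and put $e=\rho(W)-W(m^\circ)$. The product law with marginals $q_z$ shows that
$$e\le\min\{J,H\sqrt{Sd}\}.\tag{5}$$

Fix $\eta\in(0,1]$ and let $\kappa=S^2A\log(3/\eta)$. We claim that
$$e\le\eta J+HS^2A+H\kappa\sqrt{2d/\delta}.\tag{6}$$

*Case 1: $\kappa>\delta$.* Then $\kappa/\sqrt\delta\ge\sqrt\kappa\ge\sqrt S$, so (6) follows from (5).

*Case 2: $\kappa\le\delta$.* Put $q'_z=(1-\kappa/\delta)q_z+(\kappa/\delta)p_z$ and $m'=\sum_zN_zq'_z$. By convexity, $\sum_zN_zD_{\rm KL}(q_z'\|p_z)\le\delta-\kappa$. By the Pinsker and Cauchy–Schwarz inequalities,
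$$\|m'-m^\circ\|_1\le(\kappa/\delta)\sqrt{2d\delta}=\kappa\sqrt{2d/\delta}.$$

Apply Lemma 5 with $q'_z$ independently in each of the at most $SA$ groups, and call the joint law $Q$. Because its marginals are exactly the $q'_z$,
$$D_{\rm KL}(Q\|P_{s,a})=D_{\rm KL}\Big(Q\,\Big\|\bigotimes_z (q_z')^{\otimes N_z}\Big)+\sum_zN_zD_{\rm KL}(q_z'\|p_z)\le\delta.$$
Its count vector is within $S^2A$ in $\ell_1$ of $(1-\eta)m'+\eta M$, where $M$ counts independent variables and has mean $m'$. By convexity, $\mathbb E_QW\le W(m')+\eta J+HS^2A$. This proves (6).

It remains to choose $\eta$. If $J\le B$, then (5) gives $e\le J\le B\log(1+J/B)/\log2$. Otherwise, (6) with $\eta=B/J$ gives
$$e\le2B+\sqrt2B\log(3J/B)\le7B\log(1+J/B).\qquad∎$$

## 7 Proof of Theorem 1

**Part (a).** Let every system follow a nominally optimal stationary policy $\pi^0$. The estimate for $w_k$ in Lemma 3 also holds with these actions prescribed, and with $u_k$ replaced by the $k$-step value of $\pi^0$. Proposition 1 and $k\to\infty$ give
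$$V^{\pi^0}(s)\ge\sum_iu(s_i)-dy-K^2/(4y).$$
Take $y=K/(2\sqrt d)$ and use $V^*(s)\le\sum_iu(s_i)$.

**Part (b).** Take $\mathcal F_j=\mathcal D_j$ and fix $(s,a)$. Let $\bar m$ be the nominal mean of the next count vector, and let $\Delta_f=W_j(\bar m)-f(\bar m)$. The certificate $f'$ of Lemma 3 satisfies $f'(\bar m)\le W_j(\bar m)$. Therefore
$$\sum_x\bar m_x\,(g_f(x)-y)_+\le\Delta_f+\frac{K^2}{4y}\qquad(y>0).\tag{7}$$

*The first bound.* Choose $f$ with $\Delta_f\le\epsilon$. Optimizing $y$ in (7) gives $\bar m_xg_f(x)\le K\sqrt{\bar m_x}+\epsilon$.

Let $m'$ minimize $f$ on $\mathcal N$. It vanishes wherever $\bar m$ does, and we omit those coordinates. Put $h_x=|\sqrt{m'_x}-\sqrt{\bar m_x}|$. Both vectors have mass $d$, so the Hellinger and log-sum inequalities give
$$\sum_xh_x^2\le\sum_xm'_x\log(m'_x/\bar m_x)\le\delta.$$
By (4),
$$W_j(m')-f(m')\le\epsilon+\sum_xg_f(x)(m'_x-\bar m_x)_++K\sum_x\frac{(\bar m_x-m'_x)_+}{\sqrt{\bar m_x}}.$$

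If $m'_x>\bar m_x$, the difference equals $2\sqrt{\bar m_x}h_x+h_x^2$. Otherwise its absolute value is at most $2\sqrt{\bar m_x}h_x$. The right side is thus at most
$$2K\sum_xh_x+H\delta+O(\epsilon)\le2K\sqrt{S\delta}+H\delta+O(\epsilon).$$

The product law with mean $m'$ and Lemma 4 give $\rho(W_j)\le W_j(m')+KS/2$. Also $f(m')=\rho(f)$ by (3). Letting $\epsilon\to0$, Lemma 2 applies with
$$e=KS/2+2K\sqrt{S\delta}+H\delta\le3SH^{3/2}(\sqrt\delta+\delta).$$
Let $k\to\infty$ and use Proposition 1.

*The second bound.* Put $L=\log(2dH)$ and $k=\lceil HL\rceil$, so that $\gamma^kdH\le1$. Fix $j<k$. The cost of an element of $\mathcal D_j$ is the sum of the $2j$ terms $\delta\gamma^t\alpha_t$ and $\delta\gamma^{t+1}\beta_t$.

Let $\mathcal G\subset\mathcal D_j$ consist of the certificates for which each term equals $l/(2k)$ for an integer $1\le l\le\lceil2kdH\rceil$. Then $\log|\mathcal G|\le CHL^2$, and
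$$W_j(m)\le\max_{f\in\mathcal G}f(m)+1\qquad\text{when }\|m\|_1=d.$$
Indeed, if $c\le dH$, rounding the terms up does not decrease $v$ and adds at most $1$ to $c$. If $c>dH$, then $f(m)<0$, while the cheapest element of $\mathcal G$ has value at least $-1$.

Choose $f_*\in\mathcal G$ with $\Delta_{f_*}\le1$. For $g\in[0,H]$ we have $g^2\le2/d+4\int_{d^{-1/2}}^H(g-y)_+\,dy$. Hence (7) yields
$$\sum_x\bar m_xg_f(x)^2\le2+4H\Delta_f+K^2L.$$

Let $Y_f=(f-f_*)(m(s'))$. Its nominal mean is $\Delta_{f_*}-\Delta_f$. Up to a constant, it is the sum of the nominally independent variables $(g_{f_*}-g_f)(s_i')\in[-H,H]$. Use $e^t\le1+t+t^2$ for $|t|\le1$, and $(g_{f_*}-g_f)^2\le g_{f_*}^2+g_f^2$. Then
$$4H\log\mathbb E_{P_{s,a}}e^{Y_f/(4H)}\le1-\Delta_f+\frac{4+4H(\Delta_f+1)+2K^2L}{4H}\le3+\frac{\delta H^2L}{4}.$$
By Lemma 1, every $Q$ in the ball satisfies
$$\mathbb E_Q\max_{f\in\mathcal G}Y_f\le4H(\delta+\log|\mathcal G|)+3+\delta H^2L/4.$$
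Thus $\rho(W_j)\le\rho(f_*)+CH^2(1+\delta)L^2$. Apply Lemma 2 and Proposition 1.

**Part (c).** Apply Lemma 6 to $\mathcal C_j$. If $\delta\le d$, take $J=KS/2$ from Lemma 4. If $\delta>d$, take $J=H\sqrt{Sd}$. In both cases $J/B\le\bar\delta\sqrt{H/d}$. Lemma 2 gives
$$V^*(s)\le W_k(m(s))+\Gamma+\gamma^kdH.\tag{8}$$
Let $k\to\infty$ and use Proposition 1. The fourth-root bound follows from $\log(1+y)\le\sqrt y$. ∎

## 8 Proof of Theorem 2

We use the model of Section 4.1. In this section $c$ and $C$ are positive absolute constants, and $c_0$ is chosen sufficiently small. Let $D$ be the largest odd integer at most $d/3$. Since $d\ge1/c_0$, we have $D\ge d/4$. Systems not otherwise mentioned start at `end`. The *loss* of a policy is $d-V^\pi(s)$, its shortfall relative to a constant reward of $1/2$ per system.

**Preliminaries.** By Lemma 1, a budget $\kappa$ lowers the mean of $\mathrm{Bin}(\ell,1/2)$ by at most
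$$\varphi_\kappa(\ell)=\inf_{\lambda>0}\{\ell\lambda\log\cosh(1/(2\lambda))+\lambda\kappa\},$$
and this is attained. The formula defines a nonnegative, concave, nondecreasing and homogeneous function of $(\kappa,\ell)\in\mathbb R_+^2$. Write $\varphi=\varphi_\delta$.

For small $\delta/\ell$ we have $\varphi(\ell)=\ell\psi(\sqrt{\delta/\ell})$, where
$$D_{\rm KL}\big(\mathrm{Ber}(\tfrac12-\psi(t))\,\|\,\mathrm{Ber}(\tfrac12)\big)=t^2.$$
The left side is analytic in $\psi$ and equals $2\psi^2(1+O(\psi^2))$. So $\psi$ is analytic near $0$, with $\psi(0)=0$ and $\psi'(0)=1/\sqrt2$. Differentiating, as $\delta/\ell\to0$,
$$\varphi(\ell)\sim\sqrt{\frac{\delta\ell}2},\quad\varphi'(\ell)\sim\sqrt{\frac{\delta}{8\ell}},\quad\varphi''(\ell)=O\Big(\frac{\sqrt\delta}{\ell^{3/2}}\Big),\quad\partial_\delta\varphi_\delta(\ell)\sim\sqrt{\frac{\ell}{8\delta}}.\tag{9}$$

If $Y\ge0$ has mean $\ell\ge d/8$ and variance at most $d$, then
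$$\mathbb E\varphi(Y)\ge\varphi(\ell)-C\sqrt{\delta/d}.\tag{10}$$
To see this, note that $\varphi(y)\ge\varphi(\ell)+\varphi'(\ell)(y-\ell)-C\sqrt\delta\,\ell^{-3/2}(y-\ell)^2$ for all $y\ge0$. For $y\ge\ell/2$ this is Taylor's theorem. For $y<\ell/2$ the right side is nonpositive when $C$ is large.

**Stationary policies.** Start every system at `start`. Playing action 2 at time 1 and action 1 at time 2 places all risks at time 2, whatever the adversary does. This has loss $\gamma^2\varphi(d)$.

Against a stationary policy, let the adversary perturb only rewards. Let $\ell_t$ be the number of risks taken at time $t\in\{1,2,3\}$. Whatever its rule at `gate`, each system independently takes its risk at time 2 with probability $1/2$. By subadditivity of $\varphi$ and (10), the loss is at least
$$\mathbb E\big[\gamma^2\varphi(\ell_2)+\gamma^3\varphi(d-\ell_2)\big]\ge\tfrac32\gamma^2\varphi(d/2)-C\sqrt{\delta/d}.$$
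Since $3/(2\sqrt2)>1$, (9) shows that the regret is at least $c\sqrt{\delta d}$.

**Clock policies.** Start $D$ systems at `walk` and $D$ at `idle`. Let $D/2+\zeta$ walkers go left, and let $Y$ systems at `choose` select `early`. The worst-case loss from the risks is
$$\gamma^3\Phi(\zeta+Y-D/2),\qquad\Phi(w)=\varphi(D+w)+\varphi(D-w).$$
The function $\Phi$ is even and concave on $[-D,D]$. By (9),
$$\Phi'(w)\le-c\sqrt{\delta/d}\qquad\text{for }D/4\le w\le D/2.\tag{11}$$
The centralized *majority policy* takes $Y=D$ if $\zeta>0$, and $Y=0$ otherwise. Its loss from the risks is $\gamma^3\Phi(D/2+|\zeta|)\le\gamma^3\Phi(D/2)$.

Under a clock policy, $Y$ is a sum of independent Bernoulli variables. By symmetry, assume $\mathbb EY\ge D/2$. Let the adversary send each walker left independently with probability $1/2-\tau$, where $\tau=\frac12\sqrt{\delta/D}$. The divergence is at most $4D\tau^2=\delta$.

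Since $D\tau\le D/4$, the variable $w=\zeta+Y-D/2$ has $|\mathbb Ew|\le D/2-D\tau$. Its variance is at most $D/2$. By (10) and (11), the loss is at least
$$\gamma^3\Phi(D/2-D\tau)-C\sqrt{\delta/d}\ge\gamma^3\Phi(D/2)+c\delta-C\sqrt{c_0}.$$
As $\delta\ge1$, the regret is at least $c\delta/2$ for small $c_0$.

**Coin policies.** Add $D$ systems at `ballast` to the previous initial state. Against a coin policy, let the adversary spend its initial transition budget on the ballast and leave the walkers unperturbed. Then $Y$ and $\zeta$ are independent. Conditioning on $Y$ and applying (10), the loss is at least
$$\gamma\varphi(D)+\gamma^3\Phi(D/2)-C\sqrt{c_0}.\tag{12}$$

Now consider the majority policy against any initial transition law $Q$ in the ball. All later transitions are deterministic and cannot be perturbed. Let $\kappa$ be the divergence of the walkers' marginal. The ballast's marginal has divergence at most $\delta-\kappa$. By concavity and (9), its mean reward is lowered by at most
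$$\varphi_{\delta-\kappa}(D)\le\varphi(D)-c\kappa\sqrt{d/\delta}.\tag{13}$$

Because $D$ is odd, $\zeta$ takes values in $\mathbb Z+\frac12$, each with nominal probability at most $D^{-1/2}$. For $\theta>0$, the nominal expectation of $e^{-\theta|\zeta|}$ is therefore at most
$$\frac1{\sqrt D\sinh(\theta/2)}\le\frac2{\theta\sqrt D}.$$
Lemma 1 gives $\theta\,\mathbb E_Q|\zeta|+\kappa\ge\log(\theta\sqrt D/2)$. Choosing $\theta=1/\mathbb E_Q|\zeta|$ yields
$$\mathbb E_Q|\zeta|\ge c\sqrt d\,e^{-\kappa}.\tag{14}$$

By concavity and (11), $\Phi(D/2+|\zeta|)\le\Phi(D/2)-c\sqrt{\delta/d}\,|\zeta|$. With (13) and (14), the loss of the majority policy against $Q$ is at most
$$\gamma\varphi(D)+\gamma^3\Phi(D/2)-c\sqrt{\frac d\delta}\Big(\kappa+\frac{\delta}{\sqrt d}e^{-\kappa}\Big).$$
For all $\kappa,y\ge0$,
$$\kappa+ye^{-\kappa}\ge\log(e^\kappa+y)\ge\log(1+y).\tag{15}$$
Comparing with (12), the regret is at least $c\sqrt{d/\delta}\log(1+\delta/\sqrt d)-C\sqrt{c_0}$. The first term is at least $c\log2$ for $1\le\delta\le d$, so it absorbs the second when $c_0$ is small. ∎

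## 9 Proof of Theorem 3

There are at most $2SA/p_\wedge$ atoms in all. By the multiplicative Chernoff bound, with probability at least $1-\varepsilon$ each satisfies $|\hat p-p|\le\xi p$. Since $\xi\le1/2$, this implies $|\hat p-p|\le2\xi\min\{p,\hat p\}$. We work on this event.

We need a perturbation bound uniform in $\lambda$, of the kind used by Wang et al. (2024). Let $Y\in[0,h]$, $t=\mathcal E^p_\lambda(Y)$ and $U=e^{-(Y-t)/\lambda}$. Then $\mathbb E_pU=1$, and
$$\mathbb E_{\hat p}U-1\le2\xi\,\mathbb E_p|U-1|=4\xi\,\mathbb E_p(1-U)_+\le4\xi h/\lambda.$$
Thus $\mathcal E_\lambda^{\hat p}(Y)\ge\mathcal E_\lambda^p(Y)-4\xi h$. The same holds with $p$ and $\hat p$ exchanged.

Changing the model therefore changes one backup of a given vector by at most $4\xi(1+\gamma H)=4\xi H$. Backups are $\gamma$-contractions in $v$. So the same parameters and mixture weights, used in the two models, produce equal costs and vectors that differ by at most $4\xi H^2$. This holds both with maximizing actions and with prescribed actions.

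Let $\hat f$ be the chosen empirical certificate. Prescribe its actions in the true model and apply Proposition 1. Then compare the suprema over certificates in the two models:
$$V^{\hat\pi}(s)\ge\hat f(m(s))-4d\xi H^2\ge W_k(m(s))-d/n-8d\xi H^2.$$
Combine this with (8) and $\gamma^kH\le1/n\le\xi$. ∎

## 10 Proof of Theorem 4

In (2), replace the maximum by a single action used at every state, and allow every choice of that action when forming $\mathcal C_{j+1}$. The resulting policies are blind. The proofs of Proposition 1 and Lemma 2 are unchanged. Lemma 6 applies with $J=H\sqrt{Sd}$, for which $J/B\le\sqrt{\bar\delta}$. Letting $k\to\infty$ proves the upper bound.

For the lower bound, start $D$ systems at `ballast`, $D$ at `toss`, and the rest at `end`. Let $D/2+\zeta$ systems reach `heads`. Against a blind policy, the adversary attacks only the ballast and causes loss $\gamma\varphi(D)$.

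A policy that observes the state can instead choose its action at time 1 by the sign of $\zeta$. Let $\kappa$ be the divergence of the tosses' marginal. By (13), (14) and (15), its loss is at most
$$\gamma\varphi_{\delta-\kappa}(D)-\gamma\mathbb E_Q|\zeta|\le\gamma\varphi(D)-c\sqrt{\frac d\delta}\big(\kappa+\sqrt\delta\,e^{-\kappa}\big)\le\gamma\varphi(D)-c\sqrt{\frac d\delta}\log(1+\sqrt\delta).$$
The claim follows, after decreasing $c_1$ if necessary. ∎
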